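\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\def\R{\mathbb{R}}
\def\E{\mathbb{E}}
\def\relu{\mathrm{ReLU}}
\def\rbf{\mathrm{RBF}}
\def\ramp{\mathrm{ramp}}
\def\TV{\mathrm{TV}}
\def\Kd{K_{\mathrm{diag}}}

\title{How much information is lost by averaging neurons\\ over a Gaussian mixture?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A network can process an incomplete input by representing it as a Gaussian mixture and averaging the neurons of its first layer. These averages are known to identify the mixture. We determine how stably they do so. The total variation distance between two mixtures of $k$ Gaussians in $\R^D$ is at most $K(k,D)$ times the largest difference in the response of one clipped ReLU neuron. Weights, means and covariances are arbitrary, and the components may overlap or be degenerate. The optimal factor has order exactly $D^{k-1/2}$ for fixed $k$, and is $k^{\Theta(D)}$ for fixed $D$. For diagonal covariances it is $\binom{k+D}{k}^{\Theta(1)}$ in the whole range of $k$ and $D$. This is a Lipschitz form of the Cram\'er--Wold theorem for all finite Gaussian mixtures.
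\end{abstract}

\section{Introduction}

\'Smieja, Struski, Tabor, Zieli\'nski and Spurek \cite{smieja} feed incomplete data to a neural network by describing each input with a degenerate Gaussian mixture (GMM) and taking expectations in the first hidden layer. They ask how much information this step loses, and prove that the expected responses of all ReLU neurons determine the input distribution. Uniqueness, however, does not prevent two very different inputs from having almost the same responses. Later layers would then need enormous weights to tell them apart. For general measures this does happen: a large sample from a density looks almost like that density to every neuron, although the two measures are mutually singular.

In this paper, we answer the quantitative question for Gaussian mixtures. We show that the layer shrinks total variation distance by at most a factor depending on the number of components $k$ and the dimension $D$, and we find the size of this factor (Section \ref{sec:main}). For diagonal covariances, the model used in \cite{smieja}, it lies between two fixed powers of $\binom{k+D}{k}$. For arbitrary covariances it has order $D^{k-1/2}$ when $k$ is fixed, and is $k^{\Theta(D)}$ when $D$ is fixed. Thus the loss is polynomial if either parameter is bounded, and at least exponential in the smaller of the two.

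The main feature of the result is that it assumes nothing about the mixtures. Components may live at unrelated scales, be arbitrarily thin, and cancel to high order, and the inequality is still linear. Our proofs never try to match the components of one mixture with those of the other. Instead they remove one dimension or one component at a time (Section \ref{sec:theory}). We derive corresponding statements for RBF neurons and for the Wasserstein distance. We also bound the weights with which one averaged layer reproduces exactly the expectations of any bounded network on given Gaussians (Section \ref{sec:networks}).

\section{Related work}

A probability measure is determined by its one-dimensional projections \cite{cw}. The ReLU version \cite[Theorem 4.1]{smieja} is closely related to the uniqueness theorem for lift zonoids \cite{km}. For general compactly supported measures, quantitative versions in Wasserstein distance have H\"older exponents of order $1/D$ \cite{bg,cfmw}. Fraiman et al.\ \cite{fmr} showed that finitely many projections determine a GMM with a given number of components. This is a uniqueness statement.

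Projections are also a standard tool for estimating the parameters of a GMM. Kalai, Moitra and Valiant \cite{kmv,mv} use lines, and Belkin and Sinha \cite{bs} use coordinate subspaces of dimension $2k^2$. Recent work on minimax rates with unknown covariances uses a direction which keeps the components apart \cite{rates1,rates2}. Sliced distances between mixing measures are compared in \cite{pb}. These results concern parameters, which in general do not depend on the density in a Lipschitz way.

Linear comparisons of densities are known in special cases. For $D=1$ our inequality follows from the bound on zero crossings in \cite{kmv}. For $k=1$ the factor $\sqrt D$ reflects the Frobenius norm in the distance between two Gaussians \cite{dmr}. Doss et al.\ \cite{doss} compare statistical distances with moment tensors for a common covariance and bounded means. Gribonval et al.\ \cite{gribonval} study Fourier sketches of separated mixtures with a known covariance. In robust estimation, Bakshi et al.\ \cite{bakshi} relate total variation to moments with exponents depending on $k$, and Liu and Moitra \cite{lm2} obtain nearly linear relations under regularity assumptions. We know of no earlier linear bound which is uniform over all GMMs with $k\geq2$ components in dimension $D\geq 2$.

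Several of our tools have predecessors. Bernstein inequalities for shifted Gaussians of equal width are due to Erd\'elyi \cite{erdelyi}. Our treatment of unequal widths uses the classical Wronskian method; compare \cite{vpt}. Localization by Gaussian multipliers appears in \cite{llm}. Components are eliminated by differential operators in \cite{lm1}, whereas we use Markov operators, which are bounded in total variation. We analyze them by the conductance argument for hit-and-run \cite{lovasz}. Radial oscillations, which give our lower bound, are a familiar obstacle for shallow networks \cite{es}.

\section{Distortion of the averaging layer}\label{sec:main}

In this section, we define the loss of information and state its size. The letters $C$ and $c$ denote positive absolute constants, which may change from line to line.

\textbf{Gaussian sums.} A \emph{Gaussian sum with $n$ terms} is a signed measure
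$$
u=\sum_{i=1}^n a_iN(m_i,\Sigma_i),\qquad a_i\in\R,\quad m_i\in\R^D,\quad \Sigma_i\succeq0.
$$
The difference of two mixtures of $k$ Gaussians is such a sum with $n=2k$. We identify a measure with its density when it has one. We write $\|u\|_1$ for the total variation norm, so that $\TV(\mu,\nu)=\frac12\|\mu-\nu\|_1$, and put $\hat u(\xi)=\int e^{i\xi^Tx}du(x)$. The image of $u$ under a map $A$ is $A_*u$. The largest norm visible in dimension $d$ is
$$
T_d(u)=\sup\{\|A_*u\|_1:\ A:\R^D\to\R^d\text{ linear}\}.
$$
In particular, $\|\hat u\|_\infty\leq T_1(u)$.

\textbf{Generalized responses.} As in \cite{smieja}, the response of a neuron $f$ to a measure $\mu$ is $f(\mu)=\int f\,d\mu$. The response of $\relu_{w,b}(x)=\max(w^Tx+b,0)$ can be magnified by rescaling $(w,b)$, so a normalization is needed. We use the clipped neuron
$$
\ramp_{w,b}=\relu_{w,b}-\relu_{w,b-1},
$$
which takes values in $[0,1]$. The normalization $|w|=1$ is treated in Section \ref{sec:networks}. A clipped neuron is an average of indicators of halfspaces, and each such indicator is a pointwise limit of clipped neurons. Therefore
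$$
\|u\|_H:=\sup_{w,b}|\ramp_{w,b}(u)|=\sup_{S\text{ halfspace}}|u(S)|.
$$
This quantity does not increase under linear maps or under convolution with a probability measure.

\textbf{Distortion.} Let $K(k,D)$ be the smallest number such that
$$
\|\mu-\nu\|_H\ \leq\ \TV(\mu,\nu)\ \leq\ K(k,D)\,\|\mu-\nu\|_H
$$
for all mixtures $\mu,\nu$ of at most $k$ possibly degenerate Gaussians in $\R^D$. The first inequality is trivial. Define $\Kd(k,D)$ in the same way for diagonal covariances. Our main result, proved in Section \ref{sec:theory}, shows in particular that these numbers are finite.

\begin{theorem}\label{thm:upper}
Every Gaussian sum $u$ with $n$ terms in $\R^D$ satisfies
\begin{enumerate}
\item[(a)] $\|u\|_1\leq(2n)^{CD}\,\|u\|_H$,
\item[(b)] $\|u\|_1\leq(2n)^{Cn}D^{(n-1)/2}\,\|u\|_H$,
\item[(c)] $\|u\|_1\leq\binom{n+D}{n}^{C}\,\|u\|_H$, provided that all covariances are diagonal.
\end{enumerate}
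\end{theorem}

Spherical components already give matching lower bounds.

\begin{theorem}\label{thm:lower}
Let $r=2k-1$, $a=D/2$ and $B(r,a)=(1+a/r)^r(1+r/a)^a$. Then
$$
K(k,D)\geq\Kd(k,D)\geq\max\Big\{k,\ \frac ck\sqrt{B(r,a)}\Big\}.
$$
\end{theorem}

\begin{proof}
Place the points $1,\ldots,2k$ on a line. The uniform distributions on the odd and on the even points have total variation distance $1$, and differ by at most $1/k$ on halfspaces. This gives the first bound.

For the second, take $h>0$ and
$$
u_h=h^{-r}\sum_{j=0}^r(-1)^{r-j}\binom rjN(0,(1+jh)I).
$$
There are $k$ positive and $k$ negative coefficients, and their sum is zero. Hence $u_h$ is a multiple of the difference of two mixtures of $k$ Gaussians. It is also an average of $\partial_t^rN(0,tI)$ over $t\in[1,1+rh]$.

Let $\varphi$ be the standard normal density on $\R$. By the heat equation, the projection of $\partial_t^rN(0,tI)$ on any unit vector has norm $(2t)^{-r}\|\varphi^{(2r)}\|_1$. The Hermite polynomial $\varphi^{(j)}/\varphi$ has norm $\sqrt{j!}$ in $L^2(\varphi)$, so
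$$
\|u_h\|_H\leq T_1(u_h)\leq2^{-r}\sqrt{(2r)!}\leq r!.
$$
On the other hand, $\int e^{i\tau|x|^2/2}dN(0,tI)=(1-i\tau t)^{-a}$. Differentiating $r$ times at $t=1$ and choosing $\tau^2=r/a$, we get
$$
\liminf_{h\to0}\|u_h\|_1\geq\frac{\Gamma(a+r)}{\Gamma(a)}\,\frac{\tau^r}{(1+\tau^2)^{(a+r)/2}}=\frac{\Gamma(a+r)}{\Gamma(a)}\,B(r,a)^{-1/2}.
$$
Since $a\geq1/2$ and $r\geq1$, Stirling's formula gives
$$
\frac{\Gamma(a+r)}{\Gamma(a)\,r!}\geq\frac cr\sqrt{\frac{ar}{a+r}}\,B(r,a)\geq\frac crB(r,a),
$$
and the assertion follows.
\end{proof}

\begin{corollary}\label{cor:sharp}
For all $k,D\geq1$,
$$
c\binom{k+D}{k}^{1/8}\leq\Kd(k,D)\leq\binom{k+D}{k}^{C},\qquad
(2k)^{-Ck}\leq\frac{K(k,D)}{D^{k-1/2}}\leq(2k)^{Ck}.
$$
If $k\geq D^2$ or $D\geq k^2$, the first pair of inequalities holds for $K(k,D)$ as well.
\end{corollary}

\begin{proof}
The upper bounds follow from Theorem \ref{thm:upper} with $n=2k$ and from $\binom{2k+D}{D}\leq\binom{k+D}{D}^2$. Multiplying the two bounds of Theorem \ref{thm:lower} gives $\Kd^2\geq c\sqrt{B(r,a)}$. The function $B$ increases in both arguments, so
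$$
B(r,a)\geq B(k/2,D/2)=B(k,D)^{1/2}\geq\binom{k+D}{k}^{1/2}.
$$
Also $\sqrt{B(r,a)}\geq(D/4k)^{k-1/2}$. This proves the lower bounds. For the last statement, let $s=\min(k,D)$ and $t=\max(k,D)\geq s^2$. Then $\binom{k+D}{k}\geq\max(2^s,t^{s/2})$, while (a) and (b) give $K\leq(2t)^{Cs}$.
\end{proof}

\section{Theoretical analysis}\label{sec:theory}

Why should a single neuron notice the difference between two mixtures? The difficulty is that $\|u\|_1$ can be arbitrarily small compared with the coefficients $a_i$. No component can be discarded or approximated separately, and every estimate has to be relative to $\|u\|_1$ itself.

It suffices to prove Theorem \ref{thm:upper} for invertible covariances. Indeed, $u_\varepsilon=u*N(0,\varepsilon I)$ is a nondegenerate Gaussian sum, diagonal if $u$ is. It satisfies $\|u_\varepsilon\|_H\leq\|u\|_H$, and $\|u\|_1\leq\liminf_{\varepsilon\to0}\|u_\varepsilon\|_1$ by weak convergence.

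From now on, $P$ denotes a quantity of the form $(2n)^C$. The absolute exponent may change between occurrences. Thus $P$ never depends on the dimension or on the parameters of $u$. We start from two statements in low dimension, proved in Appendices \ref{app:line} and \ref{app:plane}.

\begin{proposition}\label{prop:line}
There are numbers $1\leq Q_n\leq P$ with the following property. For every nondegenerate $u=\sum_{i=1}^na_iN(m_i,\sigma_i^2)$ on $\R$, there are an index $i$ and a point $x_0$ such that
$$
\|u\|_1\leq P\Big|\int\psi\,du\Big|,\qquad\text{where }\psi(x)=e^{-(x-x_0)^2/2s^2},\quad s=\sigma_i/Q_n.
$$
\end{proposition}

The function $\psi$ is an average of indicators of intervals. It also equals $\E e^{i\xi(x-x_0)}$ for $\xi\sim N(0,s^{-2})$. Consequently, on the line,
\begin{equation}\label{eq:line}
\|u\|_1\leq P\|u\|_H,\qquad
\|u\|_1^2\leq P\int|\hat u|^2d\omega,\quad\text{where }\omega=\frac1n\sum_{i=1}^nN(0,Q_n^2/\sigma_i^2).
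\end{equation}

\begin{proposition}\label{prop:plane}
Let $\Sigma_1,\ldots,\Sigma_n$ be positive definite $2\times2$ matrices. There is a probability measure $\omega$ on $\R^2\setminus\{0\}$ such that, for all means and coefficients, $u=\sum_ia_iN(m_i,\Sigma_i)$ satisfies
$$
\|u\|_1\leq P\int|\hat u(\xi)|\,d\omega(\xi).
$$
\end{proposition}

\textbf{Removing a dimension.} Since $\omega$ depends on the covariances only, one measure serves a whole family of parallel planes.

\begin{proof}[Proof of Theorem \ref{thm:upper}(a)]
Let $D\geq2$ and write $x=(y,z)\in\R^2\times\R^{D-2}$. For fixed $z$, the function $u(\cdot,z)$ is a Gaussian sum with $n$ terms in the plane. Its covariances are the conditional covariances of the components, which do not depend on $z$. Its Fourier transform at $\xi$ is bounded by the norm of its image under $y\mapsto\xi^Ty$. Applying Proposition \ref{prop:plane} and integrating over $z$, we obtain
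$$
\|u\|_1\leq P\int\|(A_\xi)_*u\|_1\,d\omega(\xi),\qquad A_\xi(y,z)=(\xi^Ty,z).
$$
Hence $\|u\|_1\leq P\|(A_\xi)_*u\|_1$ for some $\xi\neq0$. The measure $(A_\xi)_*u$ is a nondegenerate Gaussian sum with $n$ terms in $\R^{D-1}$. After $D-1$ such steps we apply \eqref{eq:line}.
\end{proof}

\textbf{Removing a component.} In high dimension we use the following Poincar\'e inequality, proved in Appendix \ref{app:resample}. Let $\gamma=N(0,I_d)$. For a unit vector $v$, let
$$
E_vf(x)=\int f\big(x+(s-v^Tx)v\big)\varphi(s)\,ds
$$
be the average of $f$ along the line through $x$ in direction $v$.

\begin{proposition}\label{prop:resample}
If $f\in L^1(\gamma)$ and $v$ is uniform on the unit sphere of $\R^d$, then
$$
\Big\|f-\int f\,d\gamma\Big\|_{L^1(\gamma)}\leq C\sqrt d\ \E\|f-E_vf\|_{L^1(\gamma)}.
$$
\end{proposition}

It implies that total variation is visible in a dimension linear in $n$.

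\begin{theorem}\label{thm:reduce}
Every nondegenerate Gaussian sum $u$ with $n$ terms in $\R^D$ satisfies
$$
\|u\|_1\leq(C\sqrt D)^{n-1}\,T_{2n-2}(u).
$$
\end{theorem}

\begin{proof}
We may assume $D>2n-2$, since otherwise $T_{2n-2}(u)=\|u\|_1$. Let $G_j$ be the density of $N(m_j,\Sigma_j)$. For $v\neq0$, define the operator which resamples along $v$ from the conditional law of $G_t$:
$$
R_{t,v}g(x)=\frac{G_t(x)}{\int G_t(x+sv)\,ds}\int g(x+sv)\,ds.
$$
We need three properties of this operator.

First, $R_{t,v}g$ is the image of $g$ under the affine map
$$
x\mapsto x-\frac{v^T\Sigma_t^{-1}(x-m_t)}{v^T\Sigma_t^{-1}v}\,v,
$$
convolved with a fixed Gaussian measure on $\R v$. Every $d$-dimensional linear image of $R_{t,v}g$ is therefore a $d$-dimensional linear image of $g$ convolved with a probability measure. Hence
\begin{equation}\label{eq:contract}
T_d(R_{t,v}g)\leq T_d(g).
\end{equation}

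Second, let $V$ be a proper subspace of $\R^D$ and let $g$ be integrable. Then there is a nonzero $v\perp V$ with
\begin{equation}\label{eq:step}
\|g\|_1\leq T_{\dim V}(g)+C\sqrt D\,\|g-R_{t,v}g\|_1.
\end{equation}
To see this, equip $V^\perp$ with the inner product given by $\Sigma_t^{-1}$. On each translate of $V^\perp$, the conditional law of $G_t$ is a shifted standard Gaussian for this inner product. Apply Proposition \ref{prop:resample} to the density of $g$ with respect to that law. The distribution of $v$ is the same on all translates, so we can integrate over them and then fix $v$. The absolute values of the means integrate to the norm of the projection of $g$ on $V$, which is at most $T_{\dim V}(g)$.

Third, say that a function \emph{depends on $V$} if it is a function of the orthogonal projection on $V$. Suppose that $F$ depends on $V$. The ratio $G_j(x+sv)/G_j(x)$ is a function of $s$ and $v^T\Sigma_j^{-1}x$, and similarly for $G_t$. It follows that
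\begin{equation}\label{eq:forms}
R_{t,v}(FG_j)=\tilde FG_j,\quad\text{where $\tilde F$ depends on }V+\mathrm{span}(\Sigma_j^{-1}v,\Sigma_t^{-1}v).
\end{equation}
Moreover, $R_{t,v}(FG_t)=FG_t$ whenever $v\perp V$.

We now construct integrable functions $u_0=u,u_1,\ldots,u_n$ of the form
$$
u_t=\sum_{j>t}F_{j,t}G_j,
$$
where $F_{j,t}$ depends on a subspace $V_{j,t}$ of dimension at most $2t$. Given $u_{t-1}$, choose $v$ from \eqref{eq:step} with $g=u_{t-1}$ and $V=V_{t,t-1}$, and put
$$
u_t=u_{t-1}-R_{t,v}u_{t-1}.
$$
The term $j=t$ disappears because $v\perp V_{t,t-1}$. The other terms have the required form by \eqref{eq:forms}. All integrals converge, since each $F_{j,t}G_j$ is a finite combination of Gaussian densities.

By \eqref{eq:contract} we have $T_{2n-2}(u_t)\leq2^tT_{2n-2}(u)$. Thus \eqref{eq:step} gives
$$
\|u_{t-1}\|_1\leq2^{t-1}T_{2n-2}(u)+C\sqrt D\,\|u_t\|_1.
$$
Since $u_n=0$, we conclude that $\|u\|_1\leq\sum_{t=1}^n(2C\sqrt D)^{t-1}T_{2n-2}(u)$.
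\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:upper}(b)]
The case $n=1$ is trivial. For $n\geq2$, part (a) in dimension $2n-2$ gives $T_{2n-2}(u)\leq(2n)^{Cn}\|u\|_H$. It remains to apply Theorem \ref{thm:reduce}.
\end{proof}

\textbf{Diagonal covariances.} Here both reductions can be made at once. Removing a coordinate is expensive only for those parts of $u$ in which many components disappear.

\begin{proof}[Proof of Theorem \ref{thm:upper}(c)]
Let $\kappa(n,D)$ be the best constant in $\|u\|_1\leq\kappa\|\hat u\|_\infty$ for nondegenerate diagonal sums, with $\kappa(n,0)=1$. Fix $\theta\in(0,1)$. Separate the first coordinate:
$$
u(x_1,x')=\sum_{i=1}^na_i\,g_i(x_1)h_i(x').
$$
Let $\omega_l$ be the measure in \eqref{eq:line} associated with the first $l$ Gaussians $g_1,\ldots,g_l$, and put
$$
\omega=(1-\theta)\delta_0+\theta\sum_{l=2}^nl^{-2}\omega_l.
$$
This measure is symmetric and has mass at most one. By \eqref{eq:line}, $\langle f,g\rangle=\int\hat f\,\overline{\hat g}\,d\omega$ is a real inner product on the span of the $g_i$. Apply the Gram--Schmidt process to $g_1,\ldots,g_n$. Call the resulting functions $b_1,\ldots,b_n$, with $b_l=0$ if $g_l$ lies in the span of its predecessors. Then
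$$
u(x_1,x')=\sum_{l=1}^nb_l(x_1)u_l(x'),\qquad u_l=\sum_{i\geq l}a_i\langle g_i,b_l\rangle h_i.
$$
The diagonal sum $u_l$ has $n-l+1$ terms. Since $\hat u_l(\xi')=\int\hat u(\xi_1,\xi')\overline{\hat b_l(\xi_1)}\,d\omega(\xi_1)$, the Cauchy--Schwarz inequality gives $\|\hat u_l\|_\infty\leq\|\hat u\|_\infty$.

The function $b_1$ is positive, so $\|b_1\|_1=\hat b_1(0)\leq(1-\theta)^{-1/2}$. For $l\geq2$, the function $b_l$ has only $l$ terms, and \eqref{eq:line} gives $\|b_l\|_1\leq\theta^{-1/2}l^C$. In both cases
$$
\|b_l\|_1\leq\beta_l:=(1-\theta)^{-1/2}\,\theta^{-(l-1)/2}\,l^C.
$$
We have proved that $\kappa(n,D)\leq\sum_{l=1}^n\beta_l\,\kappa(n-l+1,D-1)$. Iterating with the same $\theta$ yields
$$
\kappa(n,D)\leq\sum\beta_{l_1}\cdots\beta_{l_D},
$$
where the sum is over positive integers with $\sum_j(l_j-1)\leq n-1$.

Take $\theta=n/(n+D)$, so that $\theta^{-n}(1-\theta)^{-D}=B(n,D)$. By the inequality of means, $\prod_jl_j\leq(1+n/D)^D\leq B(n,D)$. The number of summands is at most $\binom{n+D}{n}\leq B(n,D)$. Hence $\kappa(n,D)\leq B(n,D)^{C}$. Finally, $\|\hat u\|_\infty\leq T_1(u)\leq P\|u\|_H$ by \eqref{eq:line}. Both $P$ and $B(n,D)\leq(n+D+1)\binom{n+D}{n}$ are bounded by fixed powers of $\binom{n+D}{n}$.
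\end{proof}

\section{Consequences for networks}\label{sec:networks}

We apply the result to three kinds of networks. In the first two cases, $\mu$ and $\nu$ are mixtures of $k$ Gaussians, $u=\mu-\nu$, and $K$ stands for $K(k,D)$. If the covariances are diagonal, $K$ may be replaced by $\Kd(k,D)$.

\textbf{Radial basis functions.} Normalize each RBF neuron to have maximum one, and put
$$
\|u\|_{\rbf}=\sup_{m\in\R^D,\ \Gamma\succ0}\Big|\int e^{-(x-m)^T\Gamma^{-1}(x-m)/2}\,du(x)\Big|.
$$
Although these neurons depend on all directions, they have the same distortion up to a polynomial in $k$.

\begin{corollary}
We have $(2k)^{-C}\|u\|_H\leq\|u\|_{\rbf}\leq(2k)^C\|u\|_H$. In particular, $\TV(\mu,\nu)\leq(2k)^CK\|u\|_{\rbf}$.
\end{corollary}

\begin{proof}
A normalized RBF is an average of functions $e^{i\xi^T(x-m)}$. Hence $\|u\|_{\rbf}\leq T_1(u)\leq P\|u\|_H$. Conversely, $\psi(w^Tx)$ is a pointwise limit of normalized RBFs, for $\psi$ as in Proposition \ref{prop:line}. This gives $\|u\|_H\leq T_1(u)\leq P\|u\|_{\rbf}$. Degenerate sums are handled by convolution, as before.
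\end{proof}

\textbf{ReLU neurons with unit weights.} Let
$$
\delta=\sup_{|w|=1,\ b\in\R}|\relu_{w,b}(\mu)-\relu_{w,b}(\nu)|.
$$
The identification theorem of \cite{smieja} says that $\delta=0$ implies $\mu=\nu$. For $\delta>0$ we obtain the following bounds.

\begin{corollary}
If all covariances satisfy $\Sigma_i\succeq\sigma^2I$ with $\sigma>0$, then
$$
\TV(\mu,\nu)\leq(2k)^CK\,\delta/\sigma.
$$
If the covariances are arbitrary and both mixtures satisfy $\E|X|^2\leq R^2$, then
$$
W_1(\mu,\nu)\leq C\sqrt D\,K\,\delta\log(e+R/\delta).
$$
\end{corollary}

\begin{proof}
If $\psi$ is a Gaussian bump or a Gaussian distribution function, then $\psi(t)=\int\psi''(b)\max(t-b,0)\,db$. For $|w|=1$ this gives
\begin{equation}\label{eq:second}
\Big|\int\psi(w^Tx)\,du(x)\Big|\leq\|\psi''\|_1\,\delta.
\end{equation}
The bump in Proposition \ref{prop:line} has $\|\psi''\|_1\leq P/\sigma$. Thus $\|u\|_H\leq P\delta/\sigma$, which proves the first bound.

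For the second, let a subscript $s$ denote convolution with $N(0,s^2I)$. By \eqref{eq:second}, $\|u_s\|_H\leq\delta/s$, and so $\|u_s\|_1\leq2K\delta/s$. Let $f$ be $1$-Lipschitz. Then $|f-f_s|\leq s\sqrt D$, whence
$$
\Big|\int f\,d(u-u_\delta)\Big|\leq2\sqrt D\,\delta,\qquad
\Big|\int f\,d(u_s-u_{2s})\Big|=\Big|\int(f-f_{\sqrt3s})\,du_s\Big|\leq2\sqrt{3D}\,K\delta.
$$
The means of $\mu$ and $\nu$ differ by at most $2\delta$, and the Hessian of $f_s$ has operator norm at most $1/s$. Taylor's formula at the origin gives $|\int f\,du_s|=|\int f_s\,du|\leq2\delta+R^2/s$. Now sum over $s=\delta,2\delta,4\delta,\ldots$, stopping when $s\geq R^2/\delta$.
\end{proof}

Since $\delta$ is at most the max-sliced $1$-Wasserstein distance, the latter also controls $W_1$ on Gaussian mixtures, linearly up to a logarithm.

\textbf{Deep networks.} The dual form of Theorem \ref{thm:upper} describes the cost of taking expectations in the first layer rather than at the output.

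\begin{corollary}
Let $G_1,\ldots,G_n$ be possibly degenerate Gaussians in $\R^D$, and let $\Lambda$ be any of the factors in Theorem \ref{thm:upper} which applies to them. Let $f:\R^D\to[-1,1]$ be measurable, for instance a network of any depth. Then there is a network $g=\sum_{t=1}^{n+1}c_t\,\ramp_{w_t,b_t}$ such that
$$
g(G_i)=f(G_i)\quad\text{for all }i,\qquad\sum_t|c_t|\leq2\Lambda.
$$
\end{corollary}

\begin{proof}
Give the span of the $G_i$ the norm $\|\cdot\|_H$. The dual unit ball is the closed convex hull of the functionals $\pm\ramp_{w,b}$. By Theorem \ref{thm:upper}, the functional $f/(2\Lambda)$ has norm at most $1/2$. It lies in the interior of this ball, and hence in the convex hull itself. The dimension is at most $n$, so Carath\'eodory's theorem completes the proof.
\end{proof}

Conversely, take $f$ to be the sign of a sum $u$ of the $G_i$. Then any such network, of any width, has $\sum_t|c_t|\geq\|u\|_1/\|u\|_H$. Theorem \ref{thm:lower} therefore also bounds the necessary weights from below.

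\section{Conclusion}

We showed that the expected responses of single neurons determine a finite Gaussian mixture in a Lipschitz way, with a constant independent of its parameters. For diagonal mixtures, the logarithm of the optimal constant has order $\log\binom{k+D}{k}$. For arbitrary covariances we found the exact power of the dimension, and the same order of the logarithm when $k\geq D^2$ or $D\geq k^2$. In the remaining range our bounds on $\log K$ differ by a factor of at most $O(\log 2k)$, and we do not know which is closer to the truth. Like the identification theorem they refine, our statements concern the family of all neurons and arbitrary pairs of input mixtures. They do not assert that training finds the neuron which separates a given pair.

\appendix

\section{Gaussian sums on the line}\label{app:line}

In this section, $u=\sum_{i=1}^na_iN(m_i,\sigma_i^2)$ with all $\sigma_i>0$, and
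$$
d(x)=\min_i|x-m_i|,\qquad\rho(x)=\min_i(\sigma_i+|x-m_i|).
$$
We first show that $u$ is smooth at the scale $\rho$. Next, we locate its mass and deduce Proposition \ref{prop:line}.

\subsection{Pointwise bounds}

We use the following inequality for polynomials $T$ of degree less than $N$:
\begin{equation}\label{eq:markov}
|T^{(l)}(0)|\leq N^{2l+2}h^{-l-1}\int_{-h}^h|T|.
\end{equation}
After scaling to $[-1,1]$, it follows from Markov's inequality $\|T'\|_\infty\leq N^2\|T\|_\infty$ \cite{be} and from $\|T\|_\infty\leq N^2\|T\|_1$. The latter is obtained by expanding $T$ in Legendre polynomials.

\begin{lemma}\label{lem:point}
For every $x\in\R$,
$$
|u(x)|\leq\frac{P\|u\|_1}{\rho(x)},\qquad|u'(x)|\leq\frac{P\|u\|_1}{\rho(x)^2}.
$$
\end{lemma}

\begin{proof}
We may assume that the Gaussians are distinct, and hence linearly independent. Put
$$
M_l=\sup_x\rho(x)^{l+1}|u^{(l)}(x)|,\qquad M=\max_{l<n}M_l.
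$$
These numbers are finite. Like $\|u\|_1$, they do not change when the measure $u$ is replaced by its image under an invertible affine map. Given a point $x$, we may thus assume that $x=0$ and $\rho(0)=1$. Since $\rho$ is $1$-Lipschitz,
\begin{equation}\label{eq:near}
|u^{(l)}|\leq2^nM_l\quad\text{on }[-1/8,1/8],\qquad l\leq n.
\end{equation}

\emph{Step 1: a differential equation.} Let $q_j(z)=-(z-m_j)^2/2\sigma_j^2$ and $\lambda_j=q_j'(0)=m_j/\sigma_j^2$. Either $\sigma_j\geq1/2$ or $|m_j|\geq1/2$, so $|q_j''|\leq4+2|\lambda_j|$. For complex $|z|\leq1/8$ this gives
$$
|q_j'(z)-\lambda_j|\leq1/2+|\lambda_j|/4.
$$
The Wronskian of $e^{q_1},\ldots,e^{q_j}$ has the form $W_j=p_je^{q_1+\cdots+q_j}$, where $p_j$ is a nonzero polynomial of degree at most $j(j-1)/2$. Set $W_0=p_0=1$ and
$$
r_j=\frac{W_j'}{W_j}-\frac{W_{j-1}'}{W_{j-1}}=q_j'+\frac{p_j'}{p_j}-\frac{p_{j-1}'}{p_{j-1}}.
$$
By induction on $j$, the operator $(\partial-r_j)\cdots(\partial-r_1)$ sends $f$ to the Wronskian of $e^{q_1},\ldots,e^{q_j},f$ divided by $W_j$. Indeed, both are monic operators of order $j$ which annihilate $e^{q_1},\ldots,e^{q_j}$. Therefore the meromorphic functions
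$$
y_0=u,\qquad y_j=\frac{y_{j-1}'-r_jy_{j-1}}{1+|\lambda_j|}
$$
satisfy $y_n=0$.

\emph{Step 2: a bound in the complex plane.} The polynomials $p_j$ have at most $n^3$ zeros in total. Choose $t\in[1/16,1/8]$ such that the contour $\Gamma=\{|\mathrm{Re}\,z|+|\mathrm{Im}\,z|=t\}$ is at distance at least $1/(100n^3)$ from all of them. On $\Gamma$ we then have
$$
|r_j-\lambda_j|\leq|\lambda_j|/4+P,\qquad|r_j^{(l)}|\leq e^P(1+|\lambda_j|)\quad(0\leq l\leq n).
$$
Expand $y_j$ by the Leibniz rule. Each term contains each of $r_1,\ldots,r_j$, or one of its derivatives, at most once. Together with \eqref{eq:near}, this yields $|y_j(\pm t)|\leq e^PM$ for $j<n$.

We solve $y_{j-1}'=r_jy_{j-1}+(1+|\lambda_j|)y_j$ along the upper and lower halves of $\Gamma$. We start from $t$ if $\lambda_j\geq0$, and from $-t$ otherwise. If $z(s)$ is the arclength parametrization of such a path, then
$$
\mathrm{Re}\big(r_j(z(s))z'(s)\big)\leq-\frac{|\lambda_j|}{\sqrt2}+\frac{|\lambda_j|}4+P\leq-\frac{1+|\lambda_j|}4+P.
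$$
The path has length less than one, so variation of constants gives
$$
\max_\Gamma|y_{j-1}|\leq e^P\Big(M+\max_\Gamma|y_j|\Big).
$$
Starting from $y_n=0$ and iterating $n$ times, we get $\max_\Gamma|u|\leq e^PM$. Since $u$ is entire, the maximum principle implies
\begin{equation}\label{eq:disc}
|u(z)|\leq e^PM\qquad\text{for }|z|\leq1/32.
\end{equation}
Cauchy's estimate now bounds $|u^{(n)}(0)|$. The point $x$ was arbitrary, so $M_n\leq e^PM$.

\emph{Step 3: removing $M$.} Let $0<h\leq1/8$, and let $T$ be the Taylor polynomial of $u$ at $0$ of degree $n-1$. By \eqref{eq:near}, $|u-T|\leq2^nM_nh^n$ on $[-h,h]$. Applying \eqref{eq:markov} and taking the supremum over $x$, we find
$$
M\leq n^{2n}\big(h^{-n}\|u\|_1+2^{n+1}hM_n\big)\leq n^{2n}h^{-n}\|u\|_1+e^PhM.
$$
With $h=e^{-P}/8$ the last term is absorbed by the left side. Thus $M\leq e^P\|u\|_1$, for a larger $P$.

\emph{Step 4: a polynomial constant.} By \eqref{eq:disc}, we now have $|u|\leq e^P\|u\|_1$ on the disc of radius $1/32$. Hence a Taylor polynomial of degree $O(P)$ approximates $u$ on $[-1/64,1/64]$ with error at most $\|u\|_1$. Applying \eqref{eq:markov} to this polynomial with $l=0$ and $l=1$ proves the lemma.
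\end{proof}

\subsection{Location of the mass}

\begin{lemma}\label{lem:mass}
For $L\geq1$, let $\Omega=\{x:\ d(x)\in\bigcup_i[\sigma_i/L,L\sigma_i]\}$. Then
$$
\int_{\R\setminus\Omega}|u|\leq\frac PL\|u\|_1.
$$
\end{lemma}

\begin{proof}
We begin with a tail estimate. Let $s=\max_i\sigma_i$, and fix $x_0$ with $d=d(x_0)>0$. The function $\tilde u(x)=u(x)e^{-(x-x_0)^2/2s^2}$ is a Gaussian sum with $n$ terms. Its centers are $x_0+(m_i-x_0)/(1+\sigma_i^2/s^2)$, at distance at least $d/2$ from $x_0$. Apply Lemma \ref{lem:point} to $\tilde u$ at $x_0$, and then to $u$ on $|x-x_0|\leq d/2$:
\begin{equation}\label{eq:tail}
|u(x_0)|\leq\frac Pd\|\tilde u\|_1\leq\frac Pd\Big(\frac{Ps}d+e^{-d^2/8s^2}\Big)\|u\|_1\leq\frac{Ps}{d^2}\|u\|_1.
\end{equation}

Divide the indices into groups $G$ according to the connected components of $\bigcup_i[\sigma_i/L,L\sigma_i]$. Let $u_G$ be the part of the sum belonging to $G$, and let $\sigma_G^-$ and $\sigma_G^+$ be the smallest and the largest $\sigma_i$ in $G$. The sets
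$$
\Omega_G=\{x:\ \sigma_G^-/L\leq d(x)\leq L\sigma_G^+\}
$$
form a partition of $\Omega$.

The set $\{d<\sigma_G^-/L\}$ has length at most $2n\sigma_G^-/L$, and $|u_G|\leq P\|u_G\|_1/\sigma_G^-$ by Lemma \ref{lem:point}. On the set $\{d>L\sigma_G^+\}$ we integrate \eqref{eq:tail}, applied to $u_G$. Together these give
$$
\int_{\R\setminus\Omega_G}|u_G|\leq\eta\|u_G\|_1,\qquad\eta=P/L.
$$
If $\eta>1/4$ the lemma is trivial. Otherwise,
$$
\|u\|_1\geq\sum_G\int_{\Omega_G}\Big(|u_G|-\sum_{G'\neq G}|u_{G'}|\Big)\geq(1-2\eta)\sum_G\|u_G\|_1\geq\frac12\sum_G\|u_G\|_1.
$$
Consequently $\int_{\R\setminus\Omega}|u|\leq\eta\sum_G\|u_G\|_1\leq2\eta\|u\|_1$.
\end{proof}

Fix $P_0=(2n)^C$ for which both lemmas hold.

\begin{proof}[Proof of Proposition \ref{prop:line}]
Assume $\|u\|_1=1$ and take $L=2P_0$. By Lemma \ref{lem:mass}, for some $i$ the integral of $|u|$ over $\{\sigma_i/L\leq d\leq L\sigma_i\}$ is at least $1/(2n)$. Rescale so that $\sigma_i=1$. This set has length at most $2nL$, so it contains a point $x_0$ with $|u(x_0)|\geq1/(4n^2L)$.

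By Lemma \ref{lem:point}, we have $|u|,|u'|\leq P$ on $|x-x_0|\leq1/(2L)$. Outside this interval we use $\psi(x)\leq2s^2/(x-x_0)^2$. For every $s>0$ we obtain
$$
\int\psi(x)\,|u(x)-u(x_0)|\,dx\leq Ps^2,\qquad\text{and so}\qquad
\Big|\int\psi u\Big|\geq\frac{\sqrt{2\pi}\,s}{4n^2L}-Ps^2.
$$
It remains to take $s=1/Q_n$ with $Q_n=4n^2LP$.
\end{proof}

\section{Gaussian sums in the plane}\label{app:plane}

We construct $n^3$ coordinate systems from the covariances alone. In one of them, a polynomial fraction of the mass of $u$ lies in a bounded region on which $u$ is smooth.

\begin{proof}[Proof of Proposition \ref{prop:plane}]
Assume $\|u\|_1=1$, and call $\int_A|u|$ the mass of a set $A$. Fix $v\neq0$. On a line $t\mapsto p+tv$, the $l$-th component is a multiple of a Gaussian with standard deviation $\sigma_l(v)=(v^T\Sigma_l^{-1}v)^{-1/2}$. Its center is the intersection with the line
$$
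\ell_l(v)=\{p:\ v^T\Sigma_l^{-1}(p-m_l)=0\},
$$
which is not parallel to $v$. Let $d_v(p)$ be the least $|t|$ such that $p+tv\in\bigcup_l\ell_l(v)$.

\emph{Step 1: choice of coordinates.} Take $v=(1,0)$ and $L=4n^2P_0$. Integrate Lemma \ref{lem:mass} over the lines parallel to $v$. By the pigeonhole principle, there are indices $i,j$ and a set of mass at least $1/(2n^2)$ on which
$$
\sigma_i(v)/L\leq d_v\leq L\sigma_i(v)
$$
and the minimum defining $d_v$ is attained on $\ell_j(v)$.

Let $v'$ be a unit vector parallel to $\ell_j(v)$. It can be chosen as a function of $\Sigma_j$. We repeat the argument in direction $v'$, where the exceptional set of Lemma \ref{lem:mass} has mass at most $1/(4n^2)$. This gives indices $i',j'$ and a subset $A$ of the previous set, of mass at least $1/(4n^4)$, on which
$$
\sigma_{i'}(v')/L\leq d_{v'}\leq L\sigma_{i'}(v')
$$
and the minimum defining $d_{v'}$ is attained on $\ell_{j'}(v')$.

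Pass to coordinates $(x,y)$ in the basis $\sigma_i(v)v$, $\sigma_{i'}(v')v'$. We keep the letter $u$ for the density in these coordinates, so masses are unchanged. The line $\ell_j(v)$ is now vertical, and every point of $A$ has:
\begin{itemize}
\item horizontal distance at least $1/L$ from all $\ell_l(v)$, and at most $L$ from $\ell_j(v)$;
\item vertical distance at least $1/L$ from all $\ell_l(v')$, and at most $L$ from $\ell_{j'}(v')$.
\end{itemize}

\emph{Step 2: moving away from the lines.} The functions $F(y)=\int|u(x,y)|\,dx$ and $G(x)=\int|u(x,y)|\,dy$ have integral one. Lemma \ref{lem:point}, applied on horizontal and on vertical lines, gives
$$
|u(x,y)|\leq P_0L\min\{F(y),G(x)\}\qquad\text{on }A.
$$
The Euclidean $h$-neighborhood of a line has either all horizontal sections or all vertical sections of length at most $3h$. Its intersection with $A$ therefore has mass at most $3hP_0L$. Take $h=1/(48n^5P_0L)$, and remove from $A$ the $h$-neighborhoods of the $2n$ lines $\ell_l(v)$, $\ell_l(v')$. The remaining set $A'$ has mass at least $1/(8n^4)$.

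A point of $A'$ has Euclidean distance at least $h$ and vertical distance at most $L$ from $\ell_{j'}(v')$. So the slope of this line is at most $L/h$ in absolute value. Since $A'$ also lies in a vertical strip of width $2L$, the $(h/2)$-neighborhood $U$ of $A'$ is contained in an axis-parallel square of side $P$.

\emph{Step 3: smoothing.} On $U$, Lemma \ref{lem:point} gives $|\partial_xu|\leq4P_0h^{-2}F(y)$ and $|\partial_yu|\leq4P_0h^{-2}G(x)$. Hence $\int_U|\nabla u|\leq P$. Fix a smooth probability density $\chi$ supported in the unit disc, and let $\chi_\tau(p)=\tau^{-2}\chi(p/\tau)$. For a suitable $\tau=1/P\leq h/2$, depending only on $n$,
$$
\int_{A'}|u-u*\chi_\tau|\leq\tau\int_U|\nabla u|\leq\frac1{16n^4}.
$$
Thus $\int_{A'}|u*\chi_\tau|\geq1/(16n^4)$. The area of $A'$ is at most $P$, so Fourier inversion yields
$$
\frac1P\leq\|u*\chi_\tau\|_\infty\leq\int|\hat u(\xi)|\,|\hat\chi(\tau\xi)|\,d\xi.
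$$
The measure $|\hat\chi(\tau\xi)|\,d\xi$ has total mass $C\tau^{-2}\leq P$. Normalize it and express it in the original frequency coordinates. The result is an absolutely continuous probability measure $\omega_{i,j,i'}$ with $1\leq P\int|\hat u|\,d\omega_{i,j,i'}$. It is determined by the three indices and the covariances. The average of these $n^3$ measures is the required $\omega$.
\end{proof}

\section{Resampling along a random direction}\label{app:resample}

The proof follows the scheme of \cite{lovasz}. Steps from nearby points overlap, and isoperimetry turns this into a bound on conductance.

\begin{proof}[Proof of Proposition \ref{prop:resample}]
Consider the random step from $x$ to $y=x+tv$. Here $v$ is uniform on the unit sphere, $s\sim N(0,1)$ is independent of $v$, and $t=s-v^Tx$. For each fixed $v$ this step preserves $\gamma$. In polar coordinates around $x$ we find that $y$ has density
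$$
p(x,y)=\frac{2}{|S^{d-1}|\,|y-x|^{d-1}}\ \varphi\Big(\frac{y^T(y-x)}{|y-x|}\Big).
$$

\emph{Step 1: overlap.} Let $x'=x+h$ with $|h|\leq1/(2\sqrt d)$. Consider the event
$$
|v^Tx|\geq\frac{|x|}{2\sqrt d},\qquad|v^Th|\leq\frac2d,\qquad1\leq|s|\leq2,\qquad s\,v^Tx\leq0.
$$
We have $\E(v^Tx)^2=|x|^2/d$ and $\E(v^Tx)^4\leq3|x|^4/d^2$. By the Paley--Zygmund inequality, the first condition has probability at least $3/16$. By Chebyshev's inequality, the second fails with probability at most $1/16$. Given $v$, the last two hold with probability at least $1/8$. So the event has probability at least $1/64$.

On this event $|t|\geq1+|x|/(2\sqrt d)$. Since $y-x'=tv-h$ and $y^Tv=s$, it follows that
$$
\frac{t^2}4\leq|y-x'|^2\leq t^2\Big(1+\frac5d\Big),\qquad
|y^T(y-x')|=|ts-x^Th-t\,v^Th|\leq\frac72|t|.
$$
Therefore $p(x',y)\geq e^{-5/2}e^{-49/2}p(x,y)$ on the event, and
\begin{equation}\label{eq:overlap}
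\int\min\{p(x,y),p(x',y)\}\,dy\geq c_0:=e^{-27}/64.
\end{equation}

\emph{Step 2: conductance.} Let $A$ be measurable. Let $Z$ be the set of points from which the step crosses between $A$ and $A^c$ with probability at least $c_0/2$. By \eqref{eq:overlap}, the sets $A\setminus Z$ and $A^c\setminus Z$ are at distance at least $1/(2\sqrt d)$.

We use a standard consequence of the Gaussian isoperimetric inequality \cite{borell}: if two sets are at distance at least $\varepsilon$, then the complement of their union has $\gamma$-measure at least $c\varepsilon$ times the smaller of their measures. It gives
$$
\gamma(Z)\geq\frac c{\sqrt d}\big(\min\{\gamma(A),\gamma(A^c)\}-\gamma(Z)\big),
$$
and hence $\gamma(Z)\geq c\,d^{-1/2}\gamma(A)\gamma(A^c)$. Let $x,\tilde x\sim\gamma$ be independent, and let $y$ be one step from $x$. Then
$$
\E|1_A(x)-1_A(\tilde x)|=2\gamma(A)\gamma(A^c)\leq C\sqrt d\,\gamma(Z)\leq C\sqrt d\ \E|1_A(x)-1_A(y)|.
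$$
Integrating over the level sets $A=\{f>b\}$, $b\in\R$, we obtain
$$
\Big\|f-\int f\,d\gamma\Big\|_{L^1(\gamma)}\leq\E|f(x)-f(\tilde x)|\leq C\sqrt d\ \E|f(x)-f(y)|.
$$
Finally, $E_vf(x)=E_vf(y)$, and given $v$ both $x$ and $y$ have law $\gamma$. Thus $\E|f(x)-f(y)|\leq2\,\E\|f-E_vf\|_{L^1(\gamma)}$, which completes the proof.
\end{proof}

\end{document}
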